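# Dense Random Features of Optimal Dimension for Control-Affine Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kazemian, Sattar and Dean (2024) introduced the affine dense (AD) random basis for control-affine systems and proved that it reproduces the AD kernel in expectation. We prove that one draw of this basis approximates the kernel spectrally on all data sets at once. The same draw approximates the whole unit ball of the reproducing kernel Hilbert space (RKHS) with uniform error $\epsilon$. For $n$ states and $m$ inputs, $O(\epsilon^{-2}(m+\rho\log(1/\epsilon)))$ features suffice, where $\rho$ is $n$ times a logarithm. Thus the input dimension enters additively and carries no logarithm. A signed variant needs only $O(\epsilon^{-2}(m+\rho))$ features. For the Gaussian kernel on a large ball, we show that no control-affine basis does better, and that bases with a separate block for each input need order $\epsilon^{-2}(m+1)\rho$ features. We apply the result to certificate function control with closed-loop data.

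## 1. Introduction

A model used in a feedback loop should be flexible in the state, affine in the input, and cheap to update. The affine dot product (ADP) kernel of Castañeda et al. (2021) has the first two properties. To obtain the third, Kazemian et al. (2024) proposed two random bases. Their ADP basis stacks one block of Fourier features for each input. Their AD basis adds the blocks together. They proved that each basis is unbiased for a corresponding kernel, and derived error bounds conditional on the entrywise accuracy of the blocks. Their experiments favor the AD basis as the number of inputs grows. They did not determine how many features either basis needs.

We answer this question under a guarantee suited to feedback, where the data depend on the basis through the controller (Section 3). Our main theorem replaces their identity in expectation by a two-sided inequality that holds simultaneously for all data sets and all inputs. Matching lower bounds show that adding the blocks turns a product of the input and state dimensions into a sum, and that this sum is optimal. Section 4 gives the consequences for robust control.

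Earlier guarantees are of three kinds.

- Uniform entrywise bounds are known for scalar kernels (Rahimi and Recht, 2007; Sriperumbudur and Szabó, 2015) and operator-valued kernels (Brault et al., 2016). Deducing our guarantee from them takes entrywise accuracy $\epsilon^2$, and hence order $\epsilon^{-4}$ features.
- Avron et al. (2017) obtain spectral approximation at the rate $\epsilon^{-2}$, up to a logarithm, for a scalar kernel and one data set fixed in advance.
- Restricted isometry theorems are uniform over data, but concern scalar kernels on finite sets. The closest work is by Burstein, Iosevich and Krause (2026), who show that $O(r\log(2r)\log(2eP/r))$ rows of a flat $P\times P$ unitary matrix suffice for sparsity $r$. This corresponds to $m=0$ and $r=\epsilon^{-2}$. Błasiok et al. (2019) show that the factor $\log r$ is necessary for Walsh matrices.

Our Lemma 6 adapts the entropic descent method of Burstein et al., and our signed variant uses the signed sums of Nelson, Price and Wootters (2012). The new contribution is the treatment of many inputs: a single feature superposes $m+1$ independent blocks, and we control their interference at the optimal cost $m/\epsilon^2$.

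## 2. Problem Setting and Preliminaries

We model a scalar function of $s=(x,u)\in\mathcal X\times\mathbb R^m$ that is affine in $u$. The state space $\mathcal X\subset\mathbb R^n$ lies in a ball of radius $R$. Write $M=m+1$ and $y=(u,1)\in\mathbb R^M$. Throughout, $C$ and $c$ denote positive absolute constants.

For $i\in[M]$, let $p_i$ be a symmetric probability distribution on $\mathbb R^n$ with $\mathbb E_{\vartheta\sim p_i}\|\vartheta\|^2\le\Omega^2$, and put $k_i(v)=\mathbb E_{\vartheta\sim p_i}\cos(\vartheta^\top v)$. The ADP and AD kernels are

$$
k_c(s,s')=\sum_i y_iy_i'k_i(x-x'),\qquad k_d(s,s')=k_c(s,s')+\sum_{i\ne j}y_iy_j'k_i(x)k_j(x').
$$

We write $\mathcal H_k$ and $\|\cdot\|_k$ for the RKHS of a kernel $k$ and its norm. Given a basis $\phi$ and points $s_1,\dots,s_N$, the exact and approximate Gram matrices are $K=[k(s_t,s_{t'})]$ and $\hat K=[\phi(s_t)^\top\phi(s_{t'})]$. Since inputs are unbounded, errors at $s$ are measured relative to $\|y\|$.

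## 3. Dense Random Features for Control-Affine Modelling

We first define the bases, then state the guarantees, and finally show that the dimension cannot be reduced. Proofs are in Appendix A.

### 3.1 Control-Affine Basis Functions

**Definition (AD basis; Kazemian et al., 2024).** For even $D$, draw independent frequencies $\vartheta_{ij}\sim p_i$ and set

$$
\psi_i(x)=\sqrt{2/D}\,\big[\sin(\vartheta_{ij}^\top x),\ \cos(\vartheta_{ij}^\top x)\big]_{j\le D/2},\qquad \phi_d(s)=\sum_{i=1}^My_i\psi_i(x).
$$

The source theorem states that $\mathbb E[\phi_d(s)^\top\phi_d(s')]=k_d(s,s')$.

All the $\psi_i$ agree at the origin. Consequently every AD model, and every member of $\mathcal H_{k_d}$, is proportional to $1+\sum_iu_i$ at $x=0$. Random signs remove this restriction.

**Definition (Signed AD basis of order $L$).** In the AD basis, replace the $j$th sine and cosine pair of $\psi_i$ by

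$$
\frac1{\sqrt L}\sum_{\ell=1}^L\sigma_{ij\ell}\big[\sin(\vartheta_{ij\ell}^\top x),\ \cos(\vartheta_{ij\ell}^\top x)\big],
$$

where the frequencies $\vartheta_{ij\ell}\sim p_i$ and the uniform signs $\sigma_{ij\ell}$ are all independent.

The signs cancel the cross terms in expectation, so this basis is unbiased for $k_c$. Increasing $L$ makes the basis more costly to evaluate, but leaves the size of the regression problem unchanged.

### 3.2 Representation Guarantees

**Theorem 1 (Approximation on all data sets).** *Let $\eta,\epsilon,\delta\in(0,1/2]$. Let $(\phi,k)$ be either the AD basis and $k_d$, with $L=1$, or the signed AD basis of order $L\le\log(2/\epsilon)$ and $k_c$. Suppose that*

$$
D\ \ge\ \frac{C}{\eta^8\epsilon^2}\Big(m+\frac{\log(2/\epsilon)}{L}\,\rho\Big),\qquad \rho=n\log\frac{2n(1+\Omega R)}{\eta\epsilon\delta}.
$$

*Then, with probability at least $1-\delta$, for every $N$, all $s_1,\dots,s_N\in\mathcal X\times\mathbb R^m$ and all $\alpha\in\mathbb R^N$,*

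$$
\big|\alpha^\top(\hat K-K)\alpha\big|\le\eta\Big(\alpha^\top K\alpha+\epsilon^2\Big(\sum_t|\alpha_t|\,\|y_t\|\Big)^2\Big).\tag{1}
$$

*If $\mathcal X$ is finite, one may instead take $\rho=\log(2|\mathcal X|/\delta)$.*

Each feature is a sum of contributions from the $M$ blocks. The key claim is that, uniformly over data sets, almost all the energy of the large feature values comes from single large contributions. These can be described block by block, and the description costs only $\log M$ in the input dimension. The remaining terms are controlled by a vector balancing argument, in which $M$ is paid only once.

Inequality (1) shows that the basis approximates the RKHS itself.

**Corollary 2 (Spectral and RKHS approximation).** *Suppose (1) holds for all data sets.*

*(a) For every data set and every $\lambda\ge\epsilon^2\sum_t\|y_t\|^2$,*

$$
(1-\eta)(K+\lambda I)\preceq\hat K+\lambda I\preceq(1+\eta)(K+\lambda I).
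$$

*(b) For every $h\in\mathcal H_k$ there is $w\in\mathbb R^D$ with $\|w\|\le(1+\eta)\|h\|_k$ and*

$$
|h(s)-w^\top\phi(s)|\le\epsilon\|h\|_k\|y\|\quad\text{for all }s.
$$

*Conversely, for every $w$ there is $h$ with $\|h\|_k\le(1+\eta)\|w\|$ and error at most $\epsilon\|w\|\|y\|$.*

### 3.3 Lower Bounds

The next result allows arbitrary control-affine bases and places no restriction on the weights.

**Theorem 3 (Necessary dimension).** *There is an absolute $\epsilon_0>0$ such that the following holds for $\epsilon\le\epsilon_0$. Let every $k_i(v)=e^{-\|v\|^2/2}$, let $k\in\{k_c,k_d\}$, and let $\mathcal X$ be the centered ball of radius $R\ge(3n/\epsilon)^3$. Let $\phi(s)=\Psi(x)y\in\mathbb R^D$ be any basis such that each $h$ with $\|h\|_k\le1$ admits a $w$ with $|h(s)-w^\top\phi(s)|\le\epsilon\|y\|$ for all $s$. Then*

$$
D\ge c\,\epsilon^{-2}(m+n\log R).
$$

*If $\phi$ has the ADP form $(y_1\psi_1(x),\dots,y_M\psi_M(x))$, with arbitrary blocks $\psi_i$, then*

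$$
D\ge c\,\epsilon^{-2}(m+1)\,n\log R.
$$

In this setting $\rho\asymp n\log R$ for fixed $\eta$ and $\delta$. The signed basis with $L=\lfloor\log(2/\epsilon)\rfloor$ therefore has optimal dimension up to a constant. The unmodified AD basis is within a factor $\log(2/\epsilon)$ of optimal, and is optimal once $m\ge n\log R\cdot\log(2/\epsilon)$. Every ADP basis loses a factor of order $\min(m+1,n\log R)$.

## 4. Case Study: Certificate Function Control

Let $h(x,u)$ be the unknown time derivative of a certificate function, with $\|h\|_k\le B_h$. We observe $z_t=h(s_t)+\text{noise}$. Each $s_t$ may depend on the basis and on past observations. The noise is centered and $\nu$-subgaussian, conditionally on these and on $s_t$.

Fix $\lambda>0$. Let $\Phi$ have rows $\phi(s_t)^\top$, and define

$$
\Sigma=\Phi^\top\Phi+\lambda I,\qquad\hat h(s)=\phi(s)^\top\Sigma^{-1}\Phi^\top z,\qquad\hat\sigma(s)^2=\lambda\phi(s)^\top\Sigma^{-1}\phi(s).
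$$

Let $\sigma(s)^2$ be the posterior variance of the exact Gaussian process with kernel $k$ and noise variance $\lambda$.

**Proposition 4 (Closed-loop uncertainty).** *Fix a basis satisfying (1) for all data sets. For all $s$ and all $N$ with $\epsilon^2\sum_{t\le N}\|y_t\|^2\le\lambda$,*

$$
|\hat\sigma(s)^2-\sigma(s)^2|\le2\eta\big(\sigma(s)^2+\epsilon^2\|y\|^2\big).
$$

*With probability at least $1-\delta'$ over the noise, for all such $s$ and $N$,*

$$
|h(s)-\hat h(s)|\le\beta\hat\sigma(s)+\epsilon B_h\|y\|,\qquad\beta=(2+\eta)B_h+\frac{\nu}{\sqrt\lambda}\sqrt{\log\det(I+\hat K/\lambda)+2\log(1/\delta')}.
$$

The error bound is a sum of two norms of affine functions of $u$. Adding it to the certificate constraint thus gives a second-order cone program. If inputs are bounded and $\lambda$ is proportional to the horizon, the required $D$ does not depend on the horizon.

## 5. Conclusion

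Dense random bases approximate control-affine kernels on all data sets with a dimension that is additive in the numbers of inputs and states. At fixed distortion, the signed basis is optimal for the Gaussian kernel on large balls.

Two questions remain. We have not optimized the factor $\eta^{-8}$, and Burstein et al. have a better dependence on distortion in their scalar setting. Also, our lower bound requires a large state space, and it would be useful to know the optimal dimension on small ones.

## Appendix A. Omitted Proofs

### A.1 A Sampling Inequality

Theorem 1 follows from the proposition below. Notation in A.1–A.3 is local to these subsections.

Let $X$ be a set of $P$ points. For $i\in[M]$, $j\in[D]$ and $\ell\in[L]$, let $\xi_{ij\ell}\in[-1,1]^X$ be independent random vectors whose law depends only on $i$. For $\mu=(\mu_1,\dots,\mu_M)\in(\mathbb R^X)^M$, put

$$
Z_j(\mu)=\frac1{\sqrt L}\sum_{i,\ell}\langle\xi_{ij\ell},\mu_i\rangle,\qquad V(\mu)=\mathbb EZ_1(\mu)^2,\qquad\|\mu\|_*=\sum_x\Big(\sum_i\mu_i(x)^2\Big)^{1/2}.
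$$

**Proposition 5.** *Let $\eta,\epsilon,\delta\in(0,1/2]$ and $B=M+\log(2P/\delta)+\log(2P)\log(1/\epsilon)/L$. If $D\ge C\eta^{-8}\epsilon^{-2}B$, then with probability at least $1-\delta$,*

$$
\Big|\frac1D\sum_jZ_j(\mu)^2-V(\mu)\Big|\le\eta\big(V(\mu)+\epsilon^2\|\mu\|_*^2\big)\quad\text{for all }\mu.
$$

We may assume that $\epsilon$ is a power of two. Let $\kappa$ be a power of two exceeding a large absolute constant, and suppose that

$$
A:=D\epsilon^2\ge\kappa^8B.
$$

It suffices to prove the result with $C/\kappa$ in place of $\eta$ and $C\delta$ in place of $\delta$. The constants $C$ below never depend on $\kappa$.

We use four standard facts.

**(F1)** If $\sum_ce^{-H(c)}\le\delta$ and $\mathbb Ee^{Y_c}\le1$, then $Y_c\le H(c)$ for all $c$ with probability at least $1-\delta$. This is Markov's inequality with a union bound.

**(F2)** If $(X_e)$ is a uniform permutation of a fixed list, then $\mathbb E\prod_eF_e(X_e)\le\prod_e\mathbb EF_e(X_e)$ for nonnegative functions $F_e$ that are all nondecreasing or all nonincreasing (Joag-Dev and Proschan, 1983).

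**(F3)** For a uniform sign vector $\sigma$ and a closed convex set $G$, we have $\mathbb E\exp(\operatorname{dist}(\sigma,G)^2/16)\le1/\mathbb P(\sigma\in G)$ (Talagrand, 1995).

**(F4)** For i.i.d. $X_j$ and a separable class of functions $F$ with $|F|\le b$ and variance at most $v$, with probability at least $1-\delta$,

$$
\sup_F\Big|\sum_{j\le D}\big(F(X_j)-\mathbb EF\big)\Big|\le C\Big(\mathbb E\sup_F\Big|\sum_j\pm F(X_j)\Big|+\sqrt{Dv\log(1/\delta)}+b\log(1/\delta)\Big),
$$

where the signs are independent and uniform. For this and the contraction principle, see Boucheron et al. (2013, Chapters 11–12).

Fix a $1/2$-net of the unit sphere of $\mathbb R^M$ with at most $5^M$ points. Let $\mathcal A$ be the set of $\mu$ supported at one point of $X$, with value in this net. Then

$$
\{\|\mu\|_*\le1\}\subset2\operatorname{conv}\mathcal A,\qquad\log|\mathcal A|\le2B.\tag{2}
$$

### A.2 Describing the Individual Entries

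Until Step 7 below, assume that each $\xi_{ij\ell}$ is symmetric. Generate the sample together with an independent ghost sample as follows.

For each block $i$, draw a *pool* of $2DL$ independent copies $\zeta_e$ of $\xi_{i11}$. We call the indices $e$ *entries*. Place each pool uniformly at random in $2D$ rows, with $L$ entries per row, and attach independent uniform signs $\sigma_e$. For an entry of block $i$, set $f_e=L^{-1/2}\langle\zeta_e,\mu_i\rangle$. The sums $Z_j=\sum_{e\in j}\sigma_ef_e$ then give $2D$ independent rows with the required law. Set $\chi=1$ on the rows $j\le D$ and their entries, and $\chi=-1$ on the ghost rows and their entries.

If $\|\mu\|_*\le1$, Minkowski's inequality gives $\sum_i\|\mu_i\|_1^2\le1$. In particular, $\sum_{e\in j}f_e^2\le1$ in every row. Define the *levels* $\tau_k=\kappa2^{-k}$ for $k\ge0$.

**Lemma 6.** *Given the pools, there is a countable family of codes $c$, with lengths $H(c)$ satisfying $\sum_ce^{-H(c)}\le\delta$, such that the following holds. Each $\mu$ with $\|\mu\|_*\le1$ has codes $c_0,c_1,\dots$ and numbers $h_e\in\{0,\tau_0,\tau_1,\dots\}$ for which:*

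1. *$h_e\le|f_e|\le4h_e$ for all $e$.*
2. *The code $c_k$ determines $k$, the sets $F_l=\{e:h_e=\tau_l\}$ for $l\le k$, and numbers $g_e^k$ with $|g_e^k-f_e|\le\tau_k/2$ for all $e$.*
3. *With $H_k=H(c_k)$, we have $\Gamma:=\sum_k\tau_k^2H_k\le CA/\kappa^4$.*

*Proof.* We run the entropic descent of Burstein et al. separately in each block. Ignore blocks with $\mu_i=0$. Let $T_i$ be the smallest level that is at least $\|\mu_i\|_1/\sqrt L$, so that $\sum_iT_i^2\le4/L$. There is a distribution $w^*$ on $X\times\{\pm1\}$ with

$$
f_e=T_i\,\mathbb E_{(x,\varsigma)\sim w^*}[\varsigma\zeta_e(x)]
$$

for all entries of block $i$. Maintain a distribution $w$, initially uniform, and define $g_e$ by the same formula with $w$ in place of $w^*$.

Block $i$ is *active* in phase $k$ if $\tau_k\le T_i$. For an inactive block, $g_e=0$ already has error at most $\tau_k/2$. In an active block, as long as some entry has $|f_e-g_e|>\tau_k/2$, multiply $w(x,\varsigma)$ by

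$$
\exp\big(\gamma\operatorname{sign}(f_e-g_e)\,\varsigma\zeta_e(x)\big),\qquad\gamma=\tau_k/(2T_i),
$$

and normalize. By Hoeffding's lemma, this lowers $\mathrm{KL}(w^*\|w)$ by at least $\gamma^2-\gamma^2/2$. The divergence starts at no more than $\log(2P)$. Hence the numbers $n_{ik}$ of updates satisfy

$$
\sum_k\tau_k^2n_{ik}\le8T_i^2\log(2P).
$$

Let $g_e^k$ be the value at the end of phase $k$. Set $h_e=\tau_k$ for the first $k$ with $|g_e^k|\ge3\tau_k/2$, and $h_e=0$ if there is no such $k$. This gives property 1.

For each phase $l\le k$, the code $c_k$ records the set $I_l$ of newly active blocks and, for each active block, the multiset of signed entries used in its updates. Updates commute, so property 2 holds.

Put $\omega=\epsilon^2/\kappa^4$ and assign the length

$$
H(c_k)=\log\frac1\delta+\sum_{l\le k}\Big(2+|I_l|\log M+\sum_{i\text{ active}}\big(n_{il}\log(1/\omega)+8DL\omega\big)\Big).
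$$

We have $\sum_{I\subset[M]}M^{-|I|}\le e$. The sum of $\omega^{\text{size}}$ over multisets of $4DL$ symbols is $(1-\omega)^{-4DL}\le e^{8DL\omega}$. Each phase therefore contributes a factor of at most $e^{-1}$ to $\sum_ce^{-H(c)}$, and this sum is at most $\delta$. Summing geometric series gives

$$
\Gamma\le C\Big(\kappa^2\log\frac2\delta+\log M+\frac{\log(2P)\log(1/\omega)}L+D\omega\Big)\le\frac{CA}{\kappa^4}.\qquad\blacksquare
$$

### A.3 Proof of Proposition 5

Set

$$
b=\kappa\epsilon,\qquad t=\kappa^2b,\qquad\Delta=A/\kappa^2,\qquad\theta(x)=(x^2-t^2)_+.
$$

Call $\mu$ *admissible* if $\|\mu\|_*\le1$, $V(\mu)\le\epsilon^2$ and $\sum_{\chi_e=-1}f_e^2\le4A$. Steps 1–5 hold for all admissible $\mu$ on one event of probability at least $1-C\delta$. In Steps 1–3 we condition on the pools and use the random placement. In Step 4 we also condition on the placement and use the signs.

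**Step 1: individual entries.** Put $Q=\sum_eh_e^2$ and $k_1=\log_2\kappa$. Let $\Theta$ be either $x\mapsto x^2$ or $\theta$. For $e\in F_k$, the value $\Theta(g_e^{k+k_1})$ lies in $[0,25\tau_k^2]$ and differs from $\Theta(f_e)$ by at most $C\tau_k^2/\kappa$.

By (F2), we may apply (F1), indexed by the codes $c_{k+k_1}$, to

$$
\pm\frac1{\kappa\tau_k^2}\sum_{e\in F_k}\chi_e\Theta(g_e^{k+k_1})-\frac{C|F_k|}{\kappa^2}.
$$

Multiplying by $\kappa\tau_k^2$ and summing over $k$ gives

$$
\Big|\sum_e\chi_e\Theta(f_e)\Big|\le\kappa^3\Gamma+\frac{CQ}\kappa\le\frac{C(A+Q)}\kappa.
$$

For $\Theta(x)=x^2$, admissibility yields $Q\le8A+C(A+Q)/\kappa$. Thus

$$
Q\le CA,\qquad\Big|\sum_e\chi_e\theta(f_e)\Big|\le CA/\kappa.\tag{3}
$$

**Step 2: two large entries rarely share a row.** In each row choose a *top* entry with largest $h_e$, breaking ties in a fixed order. Among the other entries of row $j$, let $q_j$ be the largest $h_e$ and let $p_j^2$ be the sum of the $h_e^2$. Both are zero if there is no other entry.

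For $\tau_k\ge b$, the set $\{e:h_e\ge\tau_k\}$ is determined by $c_k$ and has size $N_k\le Q/\tau_k^2\le D$. For any fixed set of $N_k\le D$ entries, reveal their positions one at a time. Each lands in a row already occupied by the set with conditional probability at most

$$
\frac{N_kL}{2DL-N_k}\le\frac{N_k}D.
$$

The number of such collisions has exponential moment at most $\exp(2N_k^2/D)$. So (F1) gives $\#\{j:q_j\ge\tau_k\}\le2N_k^2/D+H_k$, and

$$
\sum_{q_j\ge b}q_j^2\le\frac{CQ^2}{Db^2}+\Gamma\le C\Delta.\tag{4}
$$

**Step 3: small entries rarely accumulate.** For an absolute integer $k_0$ chosen below, let

$$
J=\{j:p_j\ge b,\ p_j>2^{k_0}q_j\}.
$$

For $j\in J$, let $b_j$ be the smallest level that is at least $p_j$. Put $u_j=\log(b_j^2/\epsilon^2)$ and $U=\sum_{j\in J}b_j^2u_j$.

A *row code* of level $k$ is any partial map $j\mapsto b_j$ from $[2D]$ to the levels that are at least $\max(\tau_k,b)$. Define $u_j$ by the formula above on its domain, and as zero elsewhere. Give it length

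$$
H'=k+1+2\sum_ju_j+4D\Big(\frac{\epsilon}{\max(\tau_k,b)}\Big)^4.
$$

Since $e^{-2u_j}=(\epsilon/b_j)^4$ on the domain, the sum of $e^{-H'}$ over all row codes is at most one.

The row code $c_k'$ of $\mu$ lists the $b_j$ with $j\in J$ and $b_j\ge\tau_k$. Its length $H_k'$ satisfies

$$
\Gamma':=\sum_k\tau_k^2H_k'\le C\big(\kappa^2+U+D\epsilon^4/b^2\big)\le C(U+\Delta).
$$

For a fixed set $F$ of entries and a fixed row code, (F2) gives

$$
\mathbb E\exp\Big(\sum_{e\in F}u_{\mathrm{row}(e)}\Big)\le\Big(\frac1{2D}\sum_je^{u_j}\Big)^{|F|}\le\exp\Big(\frac{|F|}{2A}\sum_{j\in\text{domain}}b_j^2\Big).
$$

Apply (F1) to all pairs consisting of a code and a row code, with length $H+H'$.

If a non-top entry of a row $j\in J$ lies in $F_k$, then $k\ge k_0$ and $b_j\ge\tau_{k-k_0}$. Using the pairs $(c_k,c'_{k-k_0})$, we obtain

$$
\begin{aligned}
U\le4\sum_{j\in J}p_j^2u_j&\le4\sum_{k\ge k_0}\tau_k^2\Big(\frac{|F_k|}{2A}\sum_{j\in J}b_j^2+H_k+H'_{k-k_0}\Big)\\
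&\le\frac{2Q}{A\log(\kappa^2)}\,U+4\Gamma+4^{1-k_0}\Gamma'.
\end{aligned}
$$

Here we used $u_j\ge\log(\kappa^2)$ on $J$. Choose $k_0$, and then the lower bound on $\kappa$, so that the multiples of $U$ on the right total at most $U/2$. Then

$$
\sum_{j\in J}b_j^2\le U\le C\Delta,\qquad\Gamma'\le C\Delta.\tag{5}
$$

**Step 4: removing the top entry leaves a small tail.** For $j\notin J$, set $b_j=\max(q_j,b)$. Every row now satisfies $q_j\le b_j$ and $p_j\le Cb_j$. By (4) and (5),

$$
\sum_{b_j>b}b_j^2\le C\Delta.\tag{6}
$$

Call the top entry of row $j$ *leading* if $h_e\ge b_j$. Let $r_j$ be the linear map sending $\mu'$ to $(f_e(\mu'))_{e\in j}$, with the coordinate of the leading entry of $\mu$, if there is one, set to zero. Then $\|r_j(a)\|\le1$ for $a\in\mathcal A$, and $\|r_j(\mu)\|\le Cb_j$.

Let $\sigma_j$ be the sign vector of row $j$, and put $W_j=\langle\sigma_j,r_j(\mu)\rangle$. We claim that

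$$
\sum_{|W_j|\ge\kappa b}W_j^2\le C\Delta.\tag{7}
$$

If $|W_j|\ge\kappa b$, let the *label* $n_j$ be $W_j/b_j$ rounded toward zero. Otherwise let $n_j=0$. Put $z_j=b_jn_j$. By (6), it suffices to show that $\|z\|^2\le C\Delta$.

*Balancing the signs.* Process the rows in decreasing order of $b_j$, breaking ties by index. We replace each $\sigma_j$ by a vector $\sigma_j'$. At row $j$, define a distribution on $\mathcal A$ and a closed convex set by

$$
w(a)\propto\exp\Big(\frac14\sum_{j'\text{ earlier}}z_{j'}\langle\sigma'_{j'},r_{j'}(a)\rangle\Big),\qquad G_j=\Big\{v:\mathbb E_{a\sim w}e^{z_j\langle v,r_j(a)\rangle/4}\le e^{z_j^2/16}\Big\}.
$$

Let $\sigma_j'$ be the nearest point of $G_j$ to $\sigma_j$, and let $d_j=\|\sigma_j-\sigma_j'\|$.

Multiplying the inequalities that define the $G_j$ gives

$$
\sum_{a\in\mathcal A}\exp\Big(\frac14\sum_jz_j\langle\sigma_j',r_j(a)\rangle\Big)\le|\mathcal A|e^{\|z\|^2/16}.
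$$

By (2), it follows that $\sum_jz_j\langle\sigma_j',r_j(\mu)\rangle\le16B+\|z\|^2/2$. Since $z_j^2\le z_jW_j$,

$$
\|z\|^2\le32B+C\|z\|\Big(\sum_{n_j\ne0}b_j^2d_j^2\Big)^{1/2}.\tag{8}
$$

*The cost of one replacement.* Hold $w$, $r_j$ and $\gamma=z_j/4$ fixed. The variable

$$
S=\mathbb E_{a\sim w}\cosh\big(\gamma\langle\sigma_j,r_j(a)\rangle\big)
$$

is at least one and has mean at most $e^{\gamma^2/2}$. Markov's inequality gives $S\le2e^{\gamma^2/2}-1\le e^{\gamma^2}$ with probability at least $1/2$. On this event, one of $\pm\sigma_j$ belongs to $G_j$. By symmetry $\mathbb P(\sigma_j\in G_j)\ge1/4$, so (F3) gives $\mathbb Ee^{d_j^2/16}\le4$.

*Uniformity in $\mu$.* Fix $\tau_k\ge b$. Given the pools and placement, the pair $(c_k,c_k')$ determines the rows with $b_j\ge\tau_k$, their values $b_j$, and their leading entries. Indeed, such rows of $J$ are listed in $c_k'$. Every unlisted row of $J$ has $q_j\le b_j<\tau_k$. The remaining relevant values $\max(q_j,b)$ and the leading entries can therefore be read from $c_k$.

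These rows form an initial segment of the processing order. Extend the pair by an arbitrary assignment of labels to this segment. A label costs $|n_j|+1$ if $b_j>b$. If $b_j=b$, allow only $n_j=0$ or $|n_j|\ge\kappa$, at cost $|n_j|+4e^{-\kappa}$. In either case the sum of $e^{-\text{cost}}$ over allowed labels is at most one.

The family of extended codes does not depend on the signs. For each fixed extended code, $G_j$ depends only on the signs of earlier rows. Successive conditioning and (F1) therefore give

$$
\sum_{b_j\ge\tau_k,\ n_j\ne0}\Big(\frac{d_j^2}{16}-\log4\Big)\le H_k+H_k'+\sum_{b_j\ge\tau_k}\operatorname{cost}(n_j).
$$

Multiply by $\tau_k^2$ and sum over $\tau_k\ge b$. Using (5), (6) and $Db^2e^{-\kappa}\le C\Delta$, we find

$$
\sum_{n_j\ne0}b_j^2d_j^2\le C\Big(\Delta+\sum_jb_j|z_j|\Big)\le C\Big(\Delta+\sqrt\Delta\,\|z\|+\frac{\|z\|^2}\kappa\Big).
$$

The last inequality uses (6) for rows with $b_j>b$, and $b_j\le|z_j|/\kappa$ for the other rows with nonzero label. Substituting in (8) and taking $\kappa$ large gives $\|z\|^2\le C\Delta$. This proves (7).

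**Step 5: comparing the two samples.** Let $Z_j^*=Z_j-W_j$. This is the signed leading entry, or zero if there is none, so $\sum_j(Z_j^*)^2\le CA$.

A non-leading entry with $\theta(f_e)>0$ has $b_j\ge h_e>b$. By (6), such entries contribute at most $C\Delta$ to $\sum_e\theta(f_e)$.

Next, $\theta(Z_j)=\theta(Z_j^*)=0$ outside the set $E=\{j:|Z_j^*|+|W_j|>t\}$. A row of $E$ with $|W_j|<\kappa b$ has $|Z_j^*|>t/2$, and there are at most $CA/t^2$ such rows. Thus (7) gives

$$
\sum_{j\in E}W_j^2\le C\Delta+C\kappa^2b^2A/t^2\le C\Delta.
$$

By Cauchy–Schwarz,

$$
\sum_j\Big|\theta(Z_j)-\sum_{e\in j}\theta(f_e)\Big|\le C\Delta+\sum_{j\in E}\big(2|Z_j^*||W_j|+W_j^2\big)\le\frac{CA}\kappa.
$$

Together with (3), this shows that $|\sum_j\chi_j\theta(Z_j)|\le CA/\kappa$.

It remains to treat $x^2-\theta(x)=\min(x^2,t^2)$. This function is $2t$-Lipschitz, and its variance at $Z_j(\mu)$ is at most $t^2\epsilon^2$. Each $Z_j(a)$ with $a\in\mathcal A$ is $1$-subgaussian. Apply (F4), contraction and (2) to the class $\{\|\mu\|_*\le1,\ V(\mu)\le\epsilon^2\}$. In each of the two samples, the deviation of $\sum_j\min(Z_j^2,t^2)$ from its mean is at most

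$$
C\big(t\sqrt{DB}+t^2B\big)\le C\big(\kappa^3\sqrt{AB}+\kappa^6B\big)\le CA/\kappa.
$$

The two means agree. Hence every admissible $\mu$ satisfies

$$
\Big|\sum_{j\le D}Z_j^2-\sum_{j>D}Z_j^2\Big|\le CA/\kappa.\tag{9}
$$

**Step 6: removing the ghost sample.** Fix $\mu$ with $\|\mu\|_*\le1$ and $V=V(\mu)\le\epsilon^2$. It is admissible with probability at least $3/4$, by Markov's inequality. Also $\mathbb EZ_j^4\le3V^2+V\le4\epsilon^2$, so $|\sum_{j>D}Z_j^2-DV|\le4\sqrt A$ with probability at least $3/4$. Both events depend only on the ghost rows.

Suppose the first $D$ rows admit some such $\mu$ that violates

$$
\Big|\sum_{j\le D}Z_j^2-DV\Big|\le C'A/\kappa,\tag{10}
$$

where $C'$ is a large enough constant. Then (9) fails with conditional probability at least $1/2$. By Fubini's theorem, (10) holds for all such $\mu$ with probability at least $1-C\delta$.

**Step 7: removing symmetry.** For general laws, let $Y_j=Z_j-\mathbb EZ_j$ and $V_0=\mathbb EY_j^2$. Let $Y'$ be an independent copy of $Y$. The rows $(Y_j-Y_j')/2$ belong to the symmetric model. So (10) gives

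$$
\big|\|Y-Y'\|^2-2DV_0\big|\le CA/\kappa
$$

uniformly over $\|\mu\|_*\le1$ and $V_0\le\epsilon^2$, with probability at least $1-C\delta$.

Given $Y$ and $\mu$, Chebyshev's inequality shows that, with probability at least $1/2$, both $|\|Y'\|^2-DV_0|\le6\sqrt A$ and $|\langle Y,Y'\rangle|\le\|Y\|$. The same Fubini argument yields, uniformly,

$$
\big|\|Y\|^2-DV_0\big|\le CA/\kappa+2\|Y\|.
$$

This forces $\|Y\|\le C\sqrt A$, so the right side is at most $CA/\kappa$. By homogeneity, for all $\mu$,

$$
\big|D^{-1}\|Y\|^2-V_0\big|\le(C/\kappa)\big(V_0+\epsilon^2\|\mu\|_*^2\big).
$$

Finally, Hoeffding's inequality on $\mathcal A$ and (2) give $|\bar Y|\le C\epsilon\|\mu\|_*/\kappa$ for all $\mu$ with probability at least $1-\delta$, where $\bar Y=D^{-1}\sum_jY_j$. The proposition now follows from

$$
\frac1D\sum_jZ_j^2-V=\Big(\frac{\|Y\|^2}D-V_0\Big)+2\bar Y\,\mathbb EZ_1,\qquad V=V_0+(\mathbb EZ_1)^2.\qquad\blacksquare
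$$

### A.4 Proof of Theorem 1

Put $S=\sum_t|\alpha_t|\|y_t\|$. First suppose that $\mathcal X$ is finite, and set $\mu_i(x)=\sum_{t:x_t=x}\alpha_t(y_t)_i$. Then $\|\mu\|_*\le S$.

The quantity $\alpha^\top\hat K\alpha$ is a sum of two averages of the form in Proposition 5, one for the sines and one for the cosines. Each has $D/2$ rows. In the signed case, include the sign in $\xi_{ij\ell}$. The two expectations add to $\alpha^\top K\alpha$. Applying Proposition 5 twice and adjusting constants proves the finite case.

For general $\mathcal X$, we have

$$
\|\phi(x,u)-\phi(x',u)\|\le\Lambda\|x-x'\|\|y\|,\qquad\Lambda^2=\frac2D\sum_{i,j,\ell}\|\vartheta_{ij\ell}\|^2.
$$

Since $\mathbb E\Lambda^2\le ML\Omega^2$, we have $\Lambda\le\Omega\sqrt{ML/\delta}$ with probability at least $1-\delta$.

Choose a net of $\mathcal X$ with mesh $\eta\epsilon/(\Omega\sqrt{ML/\delta})$. By the volume bound, it can be chosen of size $P$ with $\log P\le C\rho+n\log M$. Moving each $x_t$ to the net changes $(\alpha^\top\hat K\alpha)^{1/2}$ by at most $\eta\epsilon S$. The same bound holds for $(\alpha^\top K\alpha)^{1/2}$, by Minkowski's inequality in $L^2$ of the random basis. Thus (1) on the net implies (1) on $\mathcal X$, with $C\eta$ in place of $\eta$.

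To check the dimension, let $a=\log(2/\epsilon)/L\in[1,2/\epsilon]$. Then

$$
an\log M\le M+an\log(an)\le M+a\rho.
$$

Hence the parameter $B$ of Proposition 5 is at most $C(m+a\rho)$. Rescaling $\eta$ and $\delta$ completes the proof. $\blacksquare$

### A.5 Proof of Corollary 2

Part (a) follows from $S^2\le\|\alpha\|^2\sum_t\|y_t\|^2$.

Part (b) is a duality argument; see Chen et al. (2023) for a general framework. Since $\eta\le1/2$, inequality (1) implies

$$
(\alpha^\top K\alpha)^{1/2}\le(1+\eta)(\alpha^\top\hat K\alpha)^{1/2}+\epsilon S,
$$

and also the same bound with $K$ and $\hat K$ exchanged. The right side is the support function of the compact convex set

$$
\big\{(w^\top\phi(s_t)+e_t)_t:\ \|w\|\le1+\eta,\ |e_t|\le\epsilon\|y_t\|\big\}.
$$

For $\|h\|_k\le1$, the left side is at least $\sum_t\alpha_th(s_t)$. Hence $(h(s_t))_t$ lies in this set. A suitable $w$ thus exists for each finite set of points, and compactness gives one $w$ for all points. The converse follows in the same way, using weak compactness of balls in $\mathcal H_k$. $\blacksquare$

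### A.6 Proof of Theorem 3

Take the points of $3\sqrt n\,\mathbb Z^n$ in $[-R/\sqrt n,R/\sqrt n]^n$. Call the nonzero ones $x_1,\dots,x_P$. Then $P\ge(R/(3n))^n$, so

$$
P\ge\epsilon^{-3},\qquad\log P\ge\tfrac23n\log R.
$$

On this grid, including the origin, the off-diagonal row sums of the Gaussian Gram matrix are at most $(1+3e^{-9n/2})^n-1<1/2$. The matrix therefore dominates $I/2$. So does its Schur complement

$$
G_0=[k_1(x_p-x_q)-k_1(x_p)k_1(x_q)]_{p,q\le P}.
$$

View $k_c$ and $k_d$ as $M\times M$ matrix-valued kernels. Both block Gram matrices at $x_1,\dots,x_P$ dominate $G_0\otimes I_M\succeq I/2$. Consequently, any $a_1,\dots,a_P\in\mathbb R^M$ with $\sum_p\|a_p\|^2\le1/2$ can be realized as $h(x_p,u)=a_p^\top y$ with $\|h\|_k\le1$. The vectors $\pm y/\|y\|$ are dense in the unit sphere, so the hypothesis provides a $w$ with

$$
\max_p\|a_p-\Psi(x_p)^\top w\|\le\epsilon.\tag{11}
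$$

First restrict to $P'=\lfloor1/(4\epsilon^2)\rfloor$ of the points. If $D<MP'$, choose $(a_p)$ of squared norm $1/2$, orthogonal to every array $(\Psi(x_p)^\top w)_{p\le P'}$. Then (11) gives $1/2\le P'\epsilon^2\le1/4$, a contradiction. Thus $D\ge M/(8\epsilon^2)$.

Next consider one coordinate of the $a_p$. By (11), a subspace of $\mathbb R^P$ of dimension $d\le D$ approximates the Euclidean unit ball to within $\sqrt2\epsilon$ in the maximum norm. Garnaev and Gluskin (1984) proved that, for $1\le d<P$, this error is at least

$$
c\min\Big(1,\sqrt{\log(eP/d)/d}\Big).
$$

If $d<P^{5/6}$ and $\epsilon_0$ is small, this gives $d\ge c\epsilon^{-2}\log P$. Otherwise $d\ge P^{5/6}\ge\epsilon^{-2}P^{1/6}$, which gives the same conclusion. Combining the two bounds on $D$ proves the first claim.

For an ADP basis, the $i$th coordinate of $\Psi(x_p)^\top w$ uses only the $i$th block. Each block therefore has dimension at least $c\epsilon^{-2}\log P$, which proves the second claim. $\blacksquare$

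### A.7 Proof of Proposition 4

The exact variance satisfies $\sigma(s)^2=\min_\alpha\mathcal J(\alpha)$, where

$$
\mathcal J(\alpha)=\Big\|k(s,\cdot)-\sum_t\alpha_tk(s_t,\cdot)\Big\|_k^2+\lambda\|\alpha\|^2.
$$

Likewise $\hat\sigma(s)^2$ is the minimum of the corresponding function $\hat{\mathcal J}$ for the approximate kernel. Apply (1) to $s,s_1,\dots,s_N$, and note that

$$
\epsilon^2\Big(\|y\|+\sum_t|\alpha_t|\|y_t\|\Big)^2\le2\epsilon^2\|y\|^2+2\lambda\|\alpha\|^2.
$$

This gives $|\hat{\mathcal J}-\mathcal J|\le2\eta(\mathcal J+\epsilon^2\|y\|^2)$. Minimizing proves the first claim.

For the second, choose $w$ by Corollary 2(b) and write $z=\Phi w+e+\xi$, where $\xi$ is the noise. Then $\|e\|\le\sqrt\lambda B_h$, and

$$
\hat h(s)-w^\top\phi(s)=\phi(s)^\top\Sigma^{-1}\big(-\lambda w+\Phi^\top e+\Phi^\top\xi\big).
$$

The first two terms have absolute value at most $(1+\eta)B_h\hat\sigma(s)$ and $B_h\hat\sigma(s)$. The third is bounded by $\lambda^{-1/2}\hat\sigma(s)\|\Sigma^{-1/2}\Phi^\top\xi\|$. By Theorem 1 of Abbasi-Yadkori et al. (2011), with probability at least $1-\delta'$ and for all $N$,

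$$
\|\Sigma^{-1/2}\Phi^\top\xi\|^2\le\nu^2\big(\log\det(I+\hat K/\lambda)+2\log(1/\delta')\big).
$$

Adding $|h(s)-w^\top\phi(s)|\le\epsilon B_h\|y\|$ completes the proof. $\blacksquare$
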